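# Quoridor is PSPACE-Complete Even When Only One Player Has Walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quoridor is a board game in which two pawns race across a grid while their owners spend a limited supply of walls to delay each other. The known proofs that it is PSPACE-complete on $n\times n$ boards have both players place walls. We show that it stays PSPACE-complete when one player has no walls left, the pawns are confined to separate regions without cycles, and the player with walls has a single route to the goal. Parameterized by the number $k$ of walls left, this restricted problem is AW[∗]-complete. Assuming the Exponential Time Hypothesis, it cannot be solved in time $f(k)\,n^{o(k)}$, whereas exhaustive search solves every position with $k$ walls left in time $n^{2k+O(1)}$. The lower bounds come from one reduction from first-order model checking.

## 1 Introduction

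Quoridor, published by Mirko Marchesi in 1997, combines a race with the building of a maze. Walls are scarce, and one player may well run out first. From then on she can only walk, while her opponent decides when and where to spend his remaining walls. This paper asks how hard such endgames are, and how their difficulty grows with the number of walls left.

Drop, Rin, and van der Velde [6] proved Quoridor PSPACE-complete by reduction from a formula game of Schaefer. Carboni and Muscillo [3] independently gave a reduction from planar graph Hex, which also covers Maze Attack, Pinko Pallino, and Blockade. In both proofs, the two players use walls to claim variables or vertices. Neither proof applies once a supply is empty. Since both allot walls in proportion to the number of variables or vertices, they also leave room for an algorithm that handles $k$ walls in time $2^{O(k)}n^{O(1)}$. We find that one-sided endgames are as hard as the whole game, even in a maze without cycles. Under the Exponential Time Hypothesis (ETH), the exponent of $n$ must grow linearly with $k$.

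Other contests between a traveller and an edge-deleting adversary are known to be PSPACE-hard on general graphs or multigraphs. They include the Canadian traveller problem [1, 9], the sabotage game [8], and Nemesis [2]. The last of these is solvable in linear time on trees. Completeness for AW[∗] is familiar from games such as chess when the parameter is the number of moves [10]. Our parameter counts only wall placements and does not bound the number of pawn moves.

Sections 1.1 and 1.2 give the rules and the results. Section 2 introduces our tools, Section 3 contains the reduction, and Section 4 discusses reachability and open questions.

### 1.1 Game rules

White (she) and Black (he) each have a pawn on an $n\times n$ board. White wins by reaching the top rank first, and Black by reaching the bottom rank first. A turn consists of either moving one's pawn to an orthogonally adjacent square or placing a wall from one's supply. The rules for jumping over the other pawn play no part in our reduction.

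A wall is a segment of length 2 along the interior grid lines. It is permanent, and pawns cannot cross it. Two walls *conflict* if they share a unit segment or have the same midpoint. Any other contact is allowed. A new wall must conflict with no earlier wall and must leave each pawn a path to its goal rank.

We view the board as a graph in which neighboring squares are adjacent unless a wall separates them. A player's *region* is the component containing that player's pawn. A *route* is a simple path from the pawn to its goal rank that meets this rank only in its last square.

### 1.2 Results

An instance consists of a board, written out in full, and the sizes of the two supplies. White is to move, and the question is whether she has a winning strategy. We call the instance a **one-sided tree position** if

- White has no walls in her supply,
- the two regions are disjoint and both are trees, and
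- Black has exactly one route.

Throughout, $k$ is the total number of walls in the supplies.

**Theorem.** *Quoridor restricted to one-sided tree positions is PSPACE-complete, and it is AW[∗]-complete when parameterized by $k$. Unless ETH fails, it has no algorithm with running time $f(k)\,n^{o(k)}$ for any computable $f$.*

The class AW[∗] contains every level of the W-hierarchy. In particular, Quoridor is not fixed-parameter tractable in $k$ unless FPT = AW[∗].

We use the *model checking* problem: given a finite relational structure $G$ and a first-order sentence $\varphi$, decide whether $G\models\varphi$. Let $|\varphi|$ count the quantifiers, connectives ($\neg,\wedge,\vee$), and atoms of $\varphi$. We rely on two known facts.

1. Model checking is PSPACE-complete, and it is AW[∗]-complete when parameterized by the size of the sentence. Both statements hold already for graphs [5, 7].
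2. Under ETH, no algorithm decides in time $f(r)\,|G|^{o(r)}$ whether a graph $G$ has a dominating set of size $r$ [4].

Membership of Quoridor in PSPACE is [6, Theorem 1]. We begin with the other two upper bounds. The first is routine and shows that the exponent in our lower bound is optimal up to a constant factor.

**Theorem 1.** *Every Quoridor position with $k$ walls in the supplies can be solved in time $n^{2k+O(1)}$.*

*Proof.* There are fewer than $2n^2$ wall locations, so at most $\sum_{i\le k}(2n^2)^i/i!\le e^2n^{2k}$ sets of walls can be added. The pawn locations, the supplies, and the turn contribute a factor $n^{O(1)}$. Backward induction from the won positions takes time linear in the size of the resulting game graph. ∎

**Theorem 2.** *Quoridor on one-sided tree positions, parameterized by $k$, is in AW[∗].*

*Proof.* Let Black's route be $P_0,\dots,P_D$. After any $b<D$ moves of his pawn, his unique route still contains $P_b,\dots,P_D$. Hence a Black who only moves forward can imitate any other Black. He places the same walls on the same turns, all legally, and arrives no later. We therefore assume that Black only moves forward. The same imitation shows that starting further along the route never hurts him.

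Let $\mathrm{Win}(s,U,b)$ say that White, to move from square $s$, wins when the set $U$ of walls has been added and Black is on $P_b$. We claim that this holds if and only if she has a route $s=s_0,\dots,s_d$ such that

1. $b+d\le D$, and
2. if $|U|<k$, then $\mathrm{Win}(s_i,U\cup\{\omega\},b+i-1)$ holds for all $1\le i<d$ and every wall $\omega$ that is legal with the pawns on $s_i$ and $P_{b+i-1}$.

Given such a route, White follows it until she wins or a wall is placed. Conversely, play a winning strategy against a Black who only walks. Her walk has at most $D-b$ steps and contains a route $s_0,\dots,s_d$. Since her region is a tree, she first reaches $s_i$ after some $i'\ge i$ steps. Any $\omega$ as in (2) is also legal at that moment, and she would still win if it were placed. Moving Black back from $P_{b+i'-1}$ to $P_{b+i-1}$ preserves her win. This proves the claim.

Now form a structure whose elements are the squares, the wall locations, and the integers $0,\dots,n^2$. Equip it with order, addition, constants for $0$, $1$, $D$ and White's initial square, and the following relations, where paths are taken in White's initial region:

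- the path from $s$ to $z$ has length $d$ and meets the top rank exactly in $z$;
- $s'$ is the $i$th square of the path from $s$ to $z$;
- $\omega$ cuts the path from $s$ to $z$;
- $\omega$ cuts $P_b,\dots,P_D$;
- $\omega$ conflicts with $\omega'$;
- $\omega$ conflicts with an initial wall.

This structure is computable in polynomial time. A route is determined by its endpoints, and $U$ can be held in at most $k$ variables. So being a route and being a legal wall are expressible by formulas of size $O(k+1)$. Unfolding the claim $k+1$ times expresses White's win by a sentence of size $O((k+1)^2)$. This is a parameterized reduction to model checking. ∎

The remainder of the paper proves the following.

**Theorem 3.** *Given a graph $G$ and a first-order sentence $\varphi$, one can construct in polynomial time a one-sided tree position with $k=O(|\varphi|)$ in which Black has a winning strategy if $G\models\varphi$, and White has one otherwise.*

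Applied to $\neg\varphi$, Theorem 3 and the first fact give PSPACE-hardness and AW[∗]-hardness. The ETH bound follows from the second fact, because the sentence
$$\exists x_1\cdots\exists x_r\,\forall y\ \bigvee_{i\le r}\bigl(x_i=y\vee E(x_i,y)\bigr)$$
has size $O(r)$. Theorem 3 also shows that draws are not the source of the difficulty.

**Corollary 4.** *All three lower bounds hold for one-sided tree positions in which one of the players has a forced win.*

## 2 Preliminary constructions and definitions

### 2.1 Streets and gates

As in [3, 6], we protect corridors with perpendicular walls. The following periodic pattern handles straight sections, bends, and junctions at once.

Let $n=5q+1$, and number the files and ranks from 0. The squares $(5a,5b)$ are **crossings**, and those with a given $a$ form **column** $a$. The four squares between two neighboring crossings form a **street**. The remaining squares form $4\times4$ **blocks**. We enclose every block with eight walls, two on each side.

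A **spoke** is a segment of length 2 from the middle of a side of a block to the center of that block. It belongs to the street along that side. Each street is given one of three types.

- An **open** street has a wall on each of its two spokes.
- A **gate** has a wall on just one spoke. Its **slot** is the wall location that runs across the middle of the street and along half of the other spoke.
- A **shut** street has one wall, which runs across its middle and along half of a spoke. It consists of two dead ends.

Streets on the edge of the board are always shut.

**Lemma 5.** *These walls and slots are pairwise free of conflicts. A further wall can separate two adjacent squares outside the blocks only if it lies in a slot. It then separates just one such pair, the middle two squares of that gate.*

*Proof.* The enclosing walls have their midpoints one unit from a block corner. A spoke wall has its midpoint inside a block. A slot or shutting wall has its midpoint at the middle of a block side. Different streets have different spokes, so no midpoint or unit segment is used twice.

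Every step outside the blocks enters, leaves, or runs along a street. By symmetry, let the street be the rectangle $[0,1]\times[1,5]$. The step crosses a segment $[0,1]\times\{y\}$ with $y\in\{1,\dots,5\}$. A wall covering this segment has midpoint $(0,y)$ or $(1,y)$, and the midpoint cannot lie on the edge of the board. For $y=1,5$ the wall overlaps a horizontal side of a block. For $y=2,4$ it shares its midpoint with an enclosing wall. For $y=3$ it overlaps a spoke wall or a shutting wall, unless it lies in a slot. ∎

### 2.2 The gate game

A **gate game** is played on a rooted tree. Each edge is either a **road** of positive integer length or a **gate** of length 0. There is a budget $k$ and a list of **appointments** $(v,j,\tau)$, where $v$ is a vertex, $0\le j\le k$, and the **deadline** $\tau\ge-1$ is an integer. All numbers are written in unary.

White starts at the root at time 0. In each move she selects an edge at her vertex that has not been closed. If it is a gate and fewer than $k$ gates are closed, Black may close it permanently, and she stays where she is. Otherwise she crosses the edge, and its length is added to the time.

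White **keeps** the appointment $(v,j,\tau)$ if she is at $v$ at a time at most $\tau$ while at least $j$ gates are closed. She wins as soon as she keeps an appointment. Black wins if she never does.

### 2.3 Counter programs

Fix $N\ge1$ and let $I=\{-N,\dots,N\}$. A **counter program** is a list of instructions acting on an integer counter $c$, initially 0. Each instruction names a **gadget**, which is either a **register** $R$ or a **fan** $F$.

- $\mathrm{Set}(R)$: Black picks $a\in I$. It is stored in $R$ and added to $c$.
- $\mathrm{Read}(R,\alpha)$, where $\alpha:I\to\mathbb Z$ is nonincreasing: White picks $u\in I$ no larger than the value in $R$, and $\alpha(u)$ is added to $c$.
- $\mathrm{Mark}(F)$: White picks $m\in I$, the *mark* of $F$. The counter is unchanged.
- $\mathrm{Probe}(F)$: White picks $u\in I\cup\{N+1\}$ such that $u\ge c$ and $u$ is not the mark of $F$. It is added to $c$.

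An instruction may be followed by a **Check**, at which White wins if $c<0$. Checks do not count as instructions. Black wins if the program ends without a win for White, or if she has no legal choice at a Probe.

We require that each register is set once, before it is read, and that each fan is marked once and later probed once. We also require that consecutive instructions name different gadgets.

**Lemma 6.** *From $G$ and $\varphi$ one can compute in polynomial time a counter program with $O(|\varphi|)$ instructions that Black wins if and only if $G\models\varphi$. It has $N=|V(G)|^2+4$, and all its functions satisfy $|\alpha(u)|\le B:=(2N+1)^2$.*

*Proof.* We first pass to an *equation game*. Its variables range over $I$ and are assigned in a fixed order, each by a specified player. Black wins if all of a list of equations $f(x)=g(y)$ hold. Here $x,y$ are variables and $f,g:I\to\{0,\dots,N\}$ are given by tables.

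Number the vertices of $G$, and fix maps from $I$ onto $V(G)$, $V(G)^2$, and $\{0,1\}^2$. Put $\varphi$ in prenex form. Its quantified variables come first and represent vertices. Black assigns the existential ones and White the universal ones.

Black then assigns one variable for each subformula of the quantifier-free part. For an atom, this variable represents a pair of vertices, and two equations say that these are the atom's arguments. For a connective, it represents a pair of bits, and one or two equations say that these give the truth values of its arguments. In both cases the truth value of the subformula is a function of its variable, so the equations have the required form. A last equation sets the truth value of the whole quantifier-free part equal to the constant 1. There are $O(|\varphi|)$ variables and equations, and Black wins exactly when $G\models\varphi$.

Give each variable $x$ two registers $R_x,R'_x$, and give each of White's variables a fan $F_x$. For $f:I\to\mathbb Z$, let $C=2\max|f|$ and define
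$$\mathrm{Add}(x,f):\quad \mathrm{Read}(R_x,\,u\mapsto f(u)-Cu);\ \ \mathrm{Read}(R'_x,\,u\mapsto -Cu).$$
Both functions are nonincreasing. If the registers hold $a$ and $-a$, this adds at least $f(a)$ to the counter. It adds exactly $f(a)$ if White makes the largest choices allowed. We use three routines.

- $\mathrm{Choose}(x)$: $\mathrm{Set}(R_x)$; $\mathrm{Set}(R'_x)$; Check; $\mathrm{Read}(R_x,u\mapsto-2u)$; $\mathrm{Read}(R'_x,u\mapsto-2u)$; Check.
- $\mathrm{Dictate}(x)$: $\mathrm{Mark}(F_x)$; $\mathrm{Choose}(x)$; $\mathrm{Add}(x,u\mapsto u)$; $\mathrm{Probe}(F_x)$; $\mathrm{Add}(x,u\mapsto-2u-1)$; Check.
- $\mathrm{Test}(f(x)=g(y))$: $\mathrm{Add}(x,f)$; $\mathrm{Add}(y,-g)$; Check; $\mathrm{Add}(x,-2f)$; $\mathrm{Add}(y,2g)$; Check.

The program goes through the variables in order, running Choose for Black's and Dictate for White's. It then runs Test for each equation. The requirements on gadgets and the stated bounds are immediate.

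Suppose Black wins the equation game. For each $x$ he stores $a$ and $-a$, where $a$ is given by his strategy or is White's mark. We show that a routine entered with $c\ge0$ has $c\ge0$ at all its Checks. This is clear for Choose. It holds for Test because the equation is satisfied. In Dictate we have $c\ge a$ before the Probe. As $a$ is the mark, White must pick $u\ge a+1$. Then $c\ge2a+1$, so $c\ge0$ at the last Check.

Suppose White wins the equation game. She makes the largest allowed choice at every Read. We show that a routine entered with $c=0$ either wins for her or ends with $c=0$.

- In Choose, let $\delta$ be the sum of the two stored values. The Checks see $\delta$ and $-\delta$. So she wins unless Black stores a pair $a,-a$.
- In Dictate, she marks the value $m$ given by her strategy. If Black stores $a\ne m$, she probes $u=a$, and the last Check sees $-1$. If $a=m$, she probes $a+1$, and it sees 0.
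- In Test, the Checks see $f(x)-g(y)$ and its negative. So she wins unless the equation holds.

If she has not won before the Tests, the stored values form a play of her winning strategy. Some equation then fails, and she wins there. ∎

## 3 Proof

### 3.1 Proof outline

We turn the program of Lemma 6 into a gate game and then draw the gate game on the board.

The tree has a central hub, with all gadgets attached to it. Play has one stage per instruction. In each stage White walks out toward an appointment, Black has to stop her by closing a gate, and she walks back. The number of closed gates records which instruction is next. White's delay against a fixed schedule records the counter. The locations of the closed gates record the registers and marks. Thus a single wall stores one of polynomially many values, and White, who has no walls, stores her choices by forcing Black to place his.

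On the board, an appointment $(v,j,\tau)$ becomes a very long winding road from $v$ that ends in $k-j+1$ gates to the top rank. The length of the road tests whether White set out by time $\tau$. The gates test whether Black has already spent $j$ walls. Black's pawn serves as the clock.

Winding roads, emergency exits, and passages that take more walls to close than a player owns all appear in [6]. Placing Black in a separate corridor to act as a clock is taken from [3].

### 3.2 Proof details

#### 3.2.1 Position construction and terminology

Let the program have $k$ instructions. Put $\Gamma=kB$ and $M=8\Gamma$. Each instruction changes the counter by at most $B$, so $|c|\le\Gamma$ throughout.

**The tree.** The root is called the **hub**. We write $\operatorname{dep}$ for the distance of a vertex or gate from the hub. Different gadgets share only the hub.

A register is a path starting at the hub. It contains gates $g_{-N},\dots,g_N$, joined by roads so that $\operatorname{dep}(g_a)=M+a$. It ends at the far endpoint of $g_N$. For each instruction $\mathrm{Read}(R,\alpha)$ and each $u\in I$, we attach a new **side branch** to $R$ at the near endpoint of $g_u$. It consists of a road of length $M+\alpha(u)-u$ followed by a gate, which therefore has depth $2M+\alpha(u)$.

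A fan has one branch from the hub for each $u\in I\cup\{N+1\}$. The branch consists of a road of length $M$, an **inner gate**, a road of length $M+u$, and an **outer gate**.

Each choice in instruction $j$ is represented by a gate, as in the following table. The table also defines a number $h_j$ and the instruction's **targets**.

| Instruction | $h_j$ | Gate representing a choice | Targets |
|---|---|---|---|
| Set | 1 | $g_a$ | the far endpoint of $g_N$ only |
| Mark | 1 | inner gate of branch $m\in I$ | the far endpoints of these gates |
| Read | 2 | gate of its side branch $u$ | the far endpoints of these gates |
| Probe | 2 | outer gate of branch $u$ | the far endpoints of these gates |

In every case, the gate's depth is $h_jM$ plus the amount that the choice adds to the counter.

Let $\sigma_j=2M(h_1+\dots+h_j)$, with $\sigma_0=0$. The budget is $k$. For each $j=1,\dots,k$ we create the following appointments.

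- **(A)** For each target $z$ of instruction $j$, the appointment $(z,\ j-1,\ \sigma_{j-1}+2d+\operatorname{dep}(z))$. Here $d=u$ for the target on branch $u$ of a Probe, and $d=\Gamma$ otherwise.
- **(B)** If a Check follows instruction $j$, the appointment $(\text{hub},\ j,\ \sigma_j-1)$.
- **(C)** For every vertex $v$, the appointment $(v,\ j,\ \sigma_{j-1}+h_jM-4\Gamma)$.

Type (C) punishes Black for closing a gate too early. Finally, every vertex $v$ gets an **emergency** appointment $(v,0,-1)$. It can never be kept, but its image on the board will make Black's walls legal.

**The board.** Let $V$ be the vertex set of the tree. Let $\Theta$ be the larger of two numbers: the latest deadline, and $|V|$ plus the total length of all roads. Let $W$ be $k+2$ times the number of appointments. Define
$$\Lambda=|V|(\Theta+1)(k+1),\qquad X=(\Lambda+3)W,\qquad S=X+k+1,$$
$$T=6\Theta,\qquad Y=5S\Theta,\qquad D=5(ST+X).$$
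The choice of $S$ gives
$$D+k+1<5S(T+1).\tag{1}$$

Use the pattern of Section 2.1 with $q=W+Y+D$. Any larger $q$ works too. Number the rows of crossings upward by **levels**, so that the top rank is level $Y+1$.

List the appointments by vertex, taking the vertices in preorder. Give each appointment in turn $k+2$ consecutive columns among $1,\dots,W$. The columns given to the appointments of $v$ and its descendants form the **interval** of $v$. Put the hub on level 0. If $w$ is a child of $v$ by an edge of length $\ell$, put $w$ exactly $S\ell+1$ levels above $v$. We lay out four kinds of passage.

1. The **hall** of $v$ is a horizontal run of open streets on the level of $v$, across its whole interval.
2. The edge from $v$ to a child $w$ is the vertical run between their halls in the first column of the interval of $w$. For a road, its $S\ell+1$ streets are open. For a gate, it is a single street of gate type, called a **tree gate**.
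3. An appointment $(v,j,\tau)$ has a **porch**, which is a horizontal run of open streets on level $Y$ across its $k+2$ columns. In each of the first $k-j+1$ of these columns, a gate leads from the porch to the top rank.
4. The appointment's **winding road** leads from the hall of $v$ to the porch and consists of exactly $S(T-\tau)$ open streets. It climbs within the appointment's first two columns, switching column at as many intermediate levels as this length requires.

All vertical streets in column $W+1$ are open. Every street not yet mentioned is shut. White stands on a crossing in the hall of the hub and has no walls. Black stands on the file of column $W+1$, exactly $D$ squares above the bottom rank, and has $k$ walls.

**Proposition 7.** *This is a well-defined one-sided tree position, and it can be computed in polynomial time.*

*Proof.* Every hall has level between 0 and $S\Theta$. So a winding road climbs $H$ levels, where $4S\Theta\le H\le5S\Theta$. Switching columns realizes any length from $H$ to $2H-1$. The required length lies between $5S\Theta$ and $S(6\Theta+1)$, which is within this range.

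Above the hall of $v$, the appointments and the children of $v$ occupy disjoint sets of columns. By induction, passages meet only where specified, and together they form a tree. Shut streets add only dead ends. Black's region is a separate straight corridor with dead ends, and he has one route. All the numbers above are bounded by a fixed polynomial in $N$ and $k$. ∎

#### 3.2.2 Stages of play

We first analyze the gate game. **Stage $j$** is the period during which exactly $j-1$ gates are closed. Suppose the first $j$ closed gates $e_1,\dots,e_j$ represent a legal play of the first $j$ instructions, leaving the counter at $c_j$. Direct round trips from the hub to these gates take total time
$$t_j:=2\sum_{i\le j}\operatorname{dep}(e_i)=\sigma_j+2c_j.\tag{2}$$
We set $t_0=c_0=0$.

**Lemma 8.** *If White wins the program, then she wins the gate game.*

*Proof.* White maintains the following invariant until she wins. In Stage $j$ she is at the hub at time $t_{j-1}$, and the closed gates represent a play of her winning strategy.

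She walks toward the target of her next choice, or toward the only target if instruction $j$ is a Set. Her path contains no closed gate. Indeed, for Set and Mark the gadget is untouched. For Read, the only closed gate on the register's path is $g_a$, where $a$ is the stored value, and her side branch leaves before it because $u\le a$. For Probe, the only closed gate of the fan is on the marked branch.

Since $c_{j-1}\le d$, she would keep the target's type (A) appointment on arrival. So Black must close a gate on her way.

Suppose this gate does not represent a choice in instruction $j$. Then $h_j=2$ and the gate has depth at most $M+N$. The time is at most
$$t_{j-1}+M+N\le\sigma_{j-1}+M+3\Gamma<\sigma_{j-1}+2M-4\Gamma,$$
so she keeps a type (C) appointment where she stands.

Otherwise the closed gate represents her choice or, for a Set, some choice of Black's. She walks back to the hub. If Black closes another gate on the way, then $j<k$, and $j+1$ gates are closed by time $t_j\le\sigma_j+2\Gamma$. This is earlier than $\sigma_j+h_{j+1}M-4\Gamma$, so again she keeps a type (C) appointment. If he does not, she reaches the hub at time $t_j$, and the invariant is restored.

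Her strategy eventually produces $c_j<0$ at a Check. By (2), she then keeps the type (B) appointment. ∎

**Lemma 9.** *If Black wins the program, then he wins the gate game.*

*Proof.* At the start of Stage $j\le k$, Black decides which gates to *guard*. For a Set, he guards the gate of the value given by his strategy. For any other instruction, he guards the gates of all White's legal choices. He closes a gate if and only if White selects it while it is guarded. The closed gates $e_1,e_2,\dots$ thus represent a play of his winning strategy.

We claim that when $e_j$ is closed, White is at its near endpoint and the time is at least $t_{j-1}+\operatorname{dep}(e_j)$. She begins Stage 1 at the hub. For $j>1$, she begins Stage $j$ at $e_{j-1}$, which is in a different gadget from that of instruction $j$. By induction, she can enter the latter gadget only through the hub and no earlier than time $t_{j-1}$. She cannot cross a guarded gate, so the claim follows.

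We now show that she keeps no appointment created for instruction $j$.

*Type (C).* Once $j$ gates are closed, the time is at least
$$t_{j-1}+\operatorname{dep}(e_j)\ge\sigma_{j-1}+h_jM-3\Gamma,$$
which is too late.

*Type (B).* Once $j$ gates are closed, she cannot be at the hub before time $t_j$. Black's strategy ensures $c_j\ge0$ at a Check, so $t_j\ge\sigma_j$.

*Type (A), during Stage $j$.* The target of a Set lies behind the guarded gate, and the target of any legal choice of White's lies behind a guarded gate. An illegal choice in a Read has its target behind the register's closed gate. In a Probe, the target on the marked branch lies behind a closed inner gate. There remains a Probe target $z$ with $u<c_{j-1}$. She cannot reach it before time $\sigma_{j-1}+2c_{j-1}+\operatorname{dep}(z)$, which is after its deadline.

*Type (A), after Stage $j$.* Let $z$ be the target. If $e_j$ lies between the hub and $z$, she can no longer reach $z$. This is always the case for a Set. Otherwise, the road immediately before $e_j$ is not on the path from the hub to $z$, and it has length at least $M-2B\ge6\Gamma$. The detour to $e_j$ therefore costs at least $12\Gamma$. She reaches $z$ no earlier than
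$$t_{j-1}+\operatorname{dep}(z)+12\Gamma\ge\sigma_{j-1}+10\Gamma+\operatorname{dep}(z).$$
Since $d\le\Gamma$, this is too late. ∎

#### 3.2.3 The race

It remains to transfer these strategies to the board. There White may turn around in the middle of a road, and Black may place walls anywhere, but only one per turn.

A *state* of the gate game consists of White's vertex, the time, and the set of closed gates. By Lemma 5, only walls in slots affect the pawns. Walking from one crossing to the next takes five steps.

**Lemma 10.** *If White wins the gate game, then she wins the Quoridor position.*

*Proof.* Take a winning strategy that minimizes the worst-case number of remaining moves from every state. It never repeats a state. In any of its plays the time is at most $\Theta$, and the set of closed gates only grows. Hence it wins within $\Lambda$ moves.

White imitates this strategy. To select an edge, she walks along her hall to the corresponding passage and follows it to the next hall. If the edge is a gate and she finds its slot walled when she is about to cross, she records that Black has closed it and returns to her hall. She ignores all other walls. Black has only $k$ walls, so her record is a legal play of the gate game. A move that advances the time by $\ell\ge0$ costs at most $5(S\ell+W)$ steps.

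Eventually she keeps some appointment $(v,j,\tau)$, having used at most $5(S\tau+\Lambda W)$ steps. She walks to its winding road in at most $5W$ steps and climbs it in $5S(T-\tau)$ steps. She then tries the porch's gates from left to right, which takes at most $5(2k+2)\le10W$ steps. At least $j$ of Black's walls are in tree gates, so he cannot wall all $k-j+1$ porch gates.

She therefore reaches the top rank within $5(ST+X)=D$ turns. Black needs at least $D$ turns, and White moves first. ∎

**Lemma 11.** *If Black wins the gate game, then he wins the Quoridor position.*

*Proof.* Call a state *safe* if White has no winning strategy from it. The initial state is safe. In a safe state no appointment is kept, and crossing a road leads to a safe state. If crossing a gate would lead to an unsafe state, then Black is able to close that gate, and doing so leads to a safe state.

Black keeps a record of a play of the gate game until White first enters a porch. The *territory* of a vertex is its hall together with the adjoining halves of tree gates. When White enters the territory of a vertex other than the recorded one, she has traversed the edge between them, and Black records this crossing. A road of length $\ell$ costs her at least $5S\ell$ steps.

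Whenever White steps next to the empty slot of a tree gate whose crossing would lead to an unsafe state, Black walls the slot and records the closure. A square is next to at most one slot, and White does not start next to one. So he is always in time, and the recorded state stays safe. On all other turns he advances his pawn.

Suppose White first enters a porch, belonging to $(v,j,\tau)$. The recorded vertex is then $v$. Let $t$ be the recorded time and $i$ the number of walls used. The state is safe, so one of two cases applies.

- If $t>\tau$, she has already taken at least $5St+5S(T-\tau)\ge5S(T+1)$ steps. Black places no more walls.
- Otherwise $i<j$, and Black has at least $k-j+1$ walls. He walls each gate of this porch when she steps next to its slot, and advances on all other turns. To reach the top rank she must first descend the winding road again. The climb and descent take $10S(T-\tau)\ge50S\Theta\ge5S(T+1)$ steps.

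All these walls are legal. They cause no conflicts, by Lemma 5, and they do not touch Black's route. Whenever one is placed, White can reach an emergency porch without passing a slot. That porch has $k+1$ gates, so one of them is still unwalled.

Every route of White's passes through a porch. She therefore needs at least $5S(T+1)$ turns. Black finishes within $D+k$ turns, and by (1) he wins. ∎

Lemma 6, Proposition 7, and Lemmas 8–11 together prove Theorem 3. ∎

## 4 Discussion

We have shown that the hardness of Quoridor needs neither a contest for wall locations, nor contact between the pawns, nor cycles in their regions. Since no jump ever occurs, the results also hold for Maze Attack as formalized in [3], where the only change is that jumping is forbidden.

The hard positions can also be made reachable from the start of a game with $w=\lfloor10n^2/81\rfloor$ walls per player, the supply suggested in [6]. Enlarge $q$ so that it is even and at least $10(W+2)$. Keep only the walls west of column $W+2$. These still enclose both regions, and there are at most $n^2/10$ of them because their midpoints are distinct. The rest of the board has room for more than $n^2/3$ horizontal walls. Add enough there to bring the total to $2w-k$.

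To reach this position, the pawns first walk to their squares on the empty board. White then places $w$ of the walls and Black places the other $w-k$. Every placement is legal, because the final set of walls leaves both players a route. A player with turns to spare steps back and forth. If the two players' turn counts differ in parity, we put Black one square farther from his goal. Inequality (1) leaves room for this extra step.

Two questions remain. First, our reduction depends on Black's supply being limited, since the number of walls he has spent tells the stages apart. We do not know the complexity when White has no walls and Black has an unlimited number. Second, for unrestricted positions the problem parameterized by $k$ is AW[∗]-hard and lies in XP, but its exact class is open. The proof of Theorem 2 does not extend directly. In a maze with cycles a route is not determined by its endpoints, and pawns that meet can obstruct each other without spending walls, as in the railroading of [6].
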